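\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\newcommand\HP{\ensuremath{p\text{\normalfont-\textsc{hypercube-path}}}}
\newcommand\pram{\textsc{pram}}
\newcommand\val{\operatorname{val}}

\title{The Work--Time Trade-Off for Dynamic~Programming over Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Very fast parallel fixed-parameter algorithms tend to do much more
  work than sequential ones. We determine to what extent this is
  unavoidable for dynamic programming over the subsets of a $k$-element
  set, when the recurrence is given explicitly and the machine is a
  \textsc{crcw-pram}. A min-plus recurrence with $m$ rules and
  $O(k)$-bit costs can be evaluated in time $O(\log^* k)$ with work
  $O(2^{\varepsilon k}(m+2^k))$ for every fixed $\varepsilon>0$. For
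  $1\le t\le\log^*k$ it can be evaluated in time $O(t)$ with work
  $2^{O(k\log^{(t)}k)}$, where $\log^{(t)}$ is the $t$-fold logarithm.
  We prove, without complexity assumptions, that both runtimes are
  optimal for these amounts of work up to constant factors. The lower
  bound holds already for following a single path through the directed
  hypercube: for every $d\ge2$, the smallest unbounded fan-in circuits
  of depth~$d$ for this task have size $2^{\Theta(k\log^{(d-1)}k)}$.
\end{abstract}

\section{Introduction}

Parallel parameterized complexity sorts fixed-parameter tractable (fpt)
problems by the parallel time they
need~\cite{BannachST15,CesatiI98,ElberfeldST15}. Its classes allow work
$f(k)\cdot n^{O(1)}$ for an arbitrary computable~$f$, so they do not
record what the speed costs. Bannach, Skambath, and
Tantau~\cite{BannachST19} began to account for this cost. In their
collection of vertex cover algorithms, $f$ grows as the runtime shrinks,
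and it is doubly exponential at constant time. These are upper bounds,
and they leave open whether speed ever \emph{forces} a worse dependence
on the parameter. The same paper treats search trees, kernels, and
interleaving, and ends by asking which further techniques can be
parallelized without wasting work.

We study both questions for \emph{dynamic programming over subsets.}
Ambainis et al.~\cite{Ambainis19} isolated the core of this technique as
a reachability problem, which we call $\HP$. The input is a subgraph of
the directed hypercube, whose vertices are the sets
$S\subseteq\{1,\dots,k\}$ and whose edges add one element. The question
is whether the full set can be reached from the empty set.
Table~\ref{tab:main} lists the three standard solutions and the
trade-off that we prove.

\begin{table}[t]
  \caption{Work and time for $\HP$ on a \textsc{crcw-pram}. The input
    has $k2^{k-1}$ bits. The last two lines give the optimal time for
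    the stated work, where $c>1$ is any constant and
    $1\le t\le\log^*k$.}
  \label{tab:main}
  \centering
  \begin{tabular}{l@{\qquad}l@{\qquad}l}
    \toprule
    Work & Parallel Time & Source\\\midrule
    $2^k k^{O(1)}$ & $O(k)$ & one layer at a time\\
    $2^{O(k)}$ & $O(\log k)$ & repeated squaring\\
    $2^{O(k\log k)}$ & $O(1)$ & trying all permutations\\\midrule
    $2^{ck}$ & $\Theta(\log^* k)$ & Corollary~\ref{cor:tradeoff}\\
    $2^{ck\log^{(t)}k}$ & $\Theta(t)$ & Corollary~\ref{cor:tradeoff}\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph*{Our Contributions.}
First, we show that the $k$ layers of a dynamic program over subsets can
be processed in time $O(\log^*k)$ at the price of a factor
$2^{\varepsilon k}$ in the work (Theorem~\ref{thm:upper}). This holds
for all min-plus recurrences with $O(k)$-bit costs in which a set is
built from at most two disjoint smaller sets. More work buys more speed:
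time $O(t)$ is possible with work $2^{O(k\log^{(t)}k)}$. The method also
applies to search trees whose nodes are described by growing subsets of
a $k$-element set. There the work is within a factor $2^{\varepsilon k}$
of the cost of applying the branching rule once per node
(Theorem~\ref{thm:trees}).

Our main result is that this trade-off is inherent. Suppose that every
vertex of the input has at most one outgoing edge, so that there is
nothing to search and a single path has to be followed. For every
$d\ge2$, the minimum size of a depth-$d$ circuit for this task is
\[
  2^{\Theta(k\log^{(d-1)}k)},
\]
with constants that do not depend on~$d$ (Theorem~\ref{thm:circuits}).
Each additional layer of gates thus adds exactly one logarithm. For
\pram s with words of $O(\log W)$ bits, the optimal time at work
$W=2^{qk}$ is consequently $\Theta(1+\log^*k-\log^*q)$ throughout the
range $1+\varepsilon\le q\le k$. In particular, $\HP$ can be solved with
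single-exponential work, and it can be solved in constant time, but no
algorithm does both. The same trade-off holds for learning an optimal
Bayesian network from a full table of local scores
(Corollary~\ref{cor:bayes}).

The lower bounds concern inputs that are tables of exponential size
in~$k$. They say nothing about a particular problem with a polynomial
kernel, such as vertex cover. For that problem even the best sequential
runtime is in flux after the announced refutations of the Exponential
Time Hypothesis~\cite{Kundu26}. For $\HP$ the baseline is fixed: a
deterministic algorithm may have to inspect all of the at least
$2^{k-1}$ possible edges between two middle layers.

\paragraph*{Related Work.}
The work-optimal algorithms of Nikolova et al.~\cite{Nikolova13} and
Chen et al.~\cite{ChenTNA14} for Bayesian networks traverse the
hypercube layer by layer. Guessing intermediate states of a computation
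goes back to Nepomnja\v s\v ci\u\i~\cite{Nepomnjascii70}, and guessing
intermediate subsets is used to save space~\cite{GurevichS87} and in
quantum algorithms~\cite{Ambainis19}. Our upper bound combines this idea
with a tower-like schedule. A trade-off of the same shape,
$k\log^{(r)}k$ bits in $r$ rounds, is known for the communication
complexity of sparse set disjointness~\cite{SaglamT13}.

Chen and Flum~\cite{ChenF16} show that certain parameterized problems
have no constant-depth circuits of size $f(k)n^{O(1)}$ for any~$f$. Our
problem does have such circuits, and we determine the best~$f$ for each
depth. Technically closest is the work of Chen, Oliveira, Servedio, and
Tan~\cite{ChenOST16}. They prove that detecting paths of length
$k\le n^{1/5}$ between two given vertices of an arbitrary $n$-vertex
graph needs depth $\Omega(\log k/\log\log k)$ at polynomial size. Our
upper bound shows that this bound fails inside the hypercube. Like them,
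we use a layered hard function and spend one of its layers on each layer
of the circuit. Our function is a relative of the tree evaluation
problem~\cite{CookMWBS12} and needs its own version of H\aa stad's
switching lemma~\cite{Hastad86}, which we prove by an encoding argument
in the style of Razborov~\cite{Razborov95}. To fit the function into the
hypercube we use a code for write-once memories due to Rivest and
Shamir~\cite{RivestS82}.

\paragraph*{Organization of This Paper.}
Section~\ref{sec:prelim} fixes the models. Sections~\ref{sec:dp}
and~\ref{sec:trees} contain the algorithms for dynamic programs and for
search trees. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Let $[k]=\{1,\dots,k\}$ with $k\ge2$. Logarithms are binary. We set
$\exp^{(0)}(x)=x$ and $\exp^{(t+1)}(x)=2^{\exp^{(t)}(x)}$, and similarly
$\log^{(0)}k=k$ and $\log^{(t+1)}k=\max\{1,\log\log^{(t)}k\}$. The least
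$t$ with $\log^{(t)}k=1$ is $\log^*k$. For $t\ge1$ we have
\begin{equation}\label{eq:tower}
  \exp^{(t)}(x)\ge xk\qquad\text{for }x=\lceil3\log^{(t)}k\rceil.
\end{equation}
Indeed, let $y=\log^{(t)}k$ and $z=\exp^{(t)}(y)\ge\max\{k,2^y\}$.
Induction on $t$ gives $\exp^{(t)}(3y)\ge z^3$, and
$z^3\ge4^yk\ge4yk\ge xk$.

An instance of $\HP$ has one bit for each pair $(S,S\cup\{v\})$ with
$S\subseteq[k]$ and $v\in[k]\setminus S$, telling whether this edge is
present. It is positive if there is a path from $\emptyset$ to~$[k]$. We
call it \emph{deterministic} if all out-degrees are at most one.

Our algorithms run on an \textsc{arbitrary crcw-pram} with the usual
arithmetic and bit operations and with memory that is initially zero. We
bound their work by the number of processors times the runtime. A
machine with work bound $W$ has words of $O(k+\log W)$ bits; these hold
addresses, processor numbers, and data. \emph{Circuits} consist of
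\textsc{and} and \textsc{or} gates of unbounded fan-in, and negations
are free. The size of a circuit is its number of gates, inputs included.

\begin{fact}\label{fact:tools}
  For every fixed $\delta>0$, the following take constant time.
  \begin{enumerate}
  \item Evaluating a fixed logspace function on $k^{O(1)}$ bits, with
    work $O(2^{\delta k})$~\cite{Nepomnjascii70}.
  \item Given $N$ records with keys and values of $O(k)$ bits, selecting
    for every key one record of minimum value, with work
    $O(N2^{\delta k})$.
  \item Moving the $R$ nonempty cells of an array of length $N$ into an
    array of length at most $2R$, with work
    $O(N^{1+\delta})$~\cite{GoldbergZ95}, see
    also~\cite{KeppelerSS23}.
  \end{enumerate}
\end{fact}

For item~1, testing all sequences of $\sqrt k$ configurations multiplies
the number of simulated steps by $\sqrt k$, so constantly many rounds
suffice. Output bits are packed into words of $O(k)$ bits by trying all
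values for each block of $\delta k/2$ bits. For item~2, treat the values
as having $O(1)$ digits of at most $\delta k$ bits. Starting at the
leading digit, each remaining record announces its key and digit, and
withdraws if a smaller digit was announced for its key.

For lower bounds we use the simulation of Stockmeyer and Vishkin, with
each instruction implemented by its truth table.

\begin{fact}[\cite{StockmeyerV84}]\label{fact:sv}
  A \textsc{priority crcw-pram} with $w$-bit words, at most $2^w$
  processors, and runtime $T\le2^w$ can be simulated by a circuit of
  depth $O(T)$ and size~$2^{O(w)}$.
\end{fact}

\section{Work-Efficient Parallel Dynamic Programming}\label{sec:dp}

\subsection{Simple Parallel Dynamic Programming}

\begin{definition}[Subset recurrence]
  A \emph{subset recurrence} on $[k]$ is a list of $m$ \emph{rules}
  $(S;A,A';c)$, at most one for each triple $(S,A,A')$. Here $A$ and
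  $A'$ are disjoint proper subsets of $S\subseteq[k]$, and the cost $c$
  is a nonnegative integer of $O(k)$ bits. The recurrence defines
  $\val(\emptyset)=0$ and, for $S\neq\emptyset$,
  \[
    \val(S)=\min\{\,c+\val(A)+\val(A') : (S;A,A';c)\text{ is a rule}\,\},
  \]
  where $\min\emptyset=\infty$. To \emph{evaluate} it means to compute
  all values $\val(S)$.
\end{definition}

The usual dynamic programs for set cover, graph coloring, and join
ordering with additive costs have this form. For $\HP$ we take a rule
$(S\cup\{v\};S,\emptyset;c)$ for each possible edge, with $c=0$ if the
edge is present and $c=1$ otherwise. Since all sets of the same size can
be handled at once, $k$ rounds suffice to evaluate a subset recurrence.

\subsection{Shallow Parallel Dynamic Programming}

To see how to do better, consider a path that adds $b$ known elements to
a set. Repeated squaring guesses its midpoint, which costs $b$ bits.
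Guessing $u$ checkpoints does not cost $ub$ bits, however, but only
$b\log u$: it suffices to say in which segment each element is added.
With a budget of $s$ bits we can therefore cut a path of length $s/x$
into $2^x$ segments, cut each of these into $2^{2^x}$ segments, and
reach single edges after about $\log^*s$ rounds.

For general recurrences we cut trees instead of paths. Let
$H\subseteq S$. An \emph{$(H,S)$-derivation} is a binary tree labelled
with sets. Its root is $S$, one distinguished leaf (the \emph{hole}) is
$H$, all other leaves are $\emptyset$, and each inner node forms a rule
with its two children. Its cost is the sum of the costs of these rules.
Let $D(H,S)$ be the minimum cost of an $(H,S)$-derivation, and call
$|S\setminus H|$ the \emph{width} of the pair. Then $D(S,S)=0$ and
$D(\emptyset,S)=\val(S)$. The inner nodes form a laminar family of
distinct nonempty sets, so there are fewer than $2k$ of them and all
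finite costs have $O(k)$ bits.

A \emph{$b$-skeleton} for $(H,S)$ is defined like a derivation, but may
also contain \emph{jumps.} A jump is a node $X$ with a single child
$Y\subseteq X$ such that $|X\setminus Y|\le b$, and it costs $D(Y,X)$.
The next lemma is a standard way of cutting a tree.

\begin{lemma}\label{lem:skeleton}
  Let $b>0$, let $u\ge1$ be an integer, and let $|S\setminus H|\le ub$.
  Then $D(H,S)$ is the minimum cost of a $b$-skeleton for $(H,S)$ with
  at most $10u$ nodes.
\end{lemma}
\begin{proof}
  Expanding the jumps of a skeleton of finite cost gives a derivation of
  the same cost. Conversely, take an optimal derivation. The nodes
  containing a given element form a path from the root, which ends in
  the hole for elements of~$H$. Assign each element of $S\setminus H$ to
  the last node of its path.

  Go through the tree bottom-up. Mark a node if more than $b$ elements
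  are assigned within its subtree but not within the subtree of a node
  marked earlier. This marks fewer than $u$ nodes. Then mark the hole,
  and then all lowest common ancestors of marked nodes. At most $2u-1$
  nodes are marked, and the unmarked nodes form at most $4u$ connected
  components.

  Consider a component with top node~$X$. At most $b$ elements are
  assigned to the component, since $X$ is unmarked. At most one marked
  node $Y$ has its parent in the component, since the marks are closed
  under lowest common ancestors. If there is none, let $Y$ be a new
  leaf~$\emptyset$. The set $X\setminus Y$ consists of the elements
  assigned to the component, and the rules of the component cost at
  least $D(Y,X)$. Replacing each component by a jump from $X$ to $Y$
  gives the required skeleton. \qed
\end{proof}

\begin{lemma}\label{lem:short}
  Fix $\delta>0$. Let $x\le s\le k^{O(1)}$ be positive integers with
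  $\exp^{(t)}(x)>s$. Given a list of all pairs of width at most $s/x$,
  their values $D(H,S)$ can be computed in time $O(t)$ with
  $O(2^{O(s)+\delta k})$ processors per list entry. The constant in the
  exponent $O(s)$ is absolute.
\end{lemma}
\begin{proof}
  Store the rules in a table indexed by $(S,A,A')$. Let
  $x_i=\exp^{(i)}(x)$ and assume that $t$ is minimal. Put $b_i=s/x_i$
  for $i<t$ and $b_t=\max\{1/2,s/x_t\}$. Since $b_t<1$, the function $D$
  is zero on all pairs of width at most~$b_t$.

  For $i=t-1,\dots,0$ we extend the table of $D$ from width $b_{i+1}$ to
  width~$b_i$. We apply Lemma~\ref{lem:skeleton} with $b=b_{i+1}$ and
  $u=\lceil b_i/b_{i+1}\rceil\le\min\{2s,2^{x_i}\}$. A skeleton for
  $(H,S)$ is determined by its shape, the position of its hole, and the
  lowest node containing each element of $S\setminus H$. It therefore
  has a code of
  \[
    O\bigl(u+b_i\log(10u)\bigr)
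    =O\Bigl(s+\frac{s}{x_i}(x_i+4)\Bigr)=O(s)
  \]
  bits. For every pair and every code in parallel, we decode the
  skeleton, look up the costs of its rules and jumps, and add them.
  Invalid codes are discarded. Decoding and addition are logspace
  functions, so item~1 of Fact~\ref{fact:tools} applies. Item~2 then
  gives the minimum for each pair. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
  A subset recurrence on $[k]$ with $m$ rules can be evaluated
  \begin{enumerate}
  \item in time $O(\log^*k)$ with work $O(2^{\varepsilon k}(m+2^k))$,
    for every fixed $\varepsilon>0$, and
  \item in time $O(t)$ with work $2^{O(k\log^{(t)}k)}$, for every $t$
    with $1\le t\le\log^*k$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For item~2, apply Lemma~\ref{lem:short} to all pairs, with
  $x=\lceil3\log^{(t)}k\rceil$ and $s=xk$. By~\eqref{eq:tower} we have
  $\exp^{(t+1)}(x)>s$, and there are at most $4^k$ pairs and $4^k$
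  rules.

  For item~1, fix a small $\delta>0$ and let $\eta=\delta\log(1/\delta)$
  and $s=\lceil\delta k\rceil$. A set of at most $s$ elements is
  described by the gaps between its elements, written in a
  self-delimiting binary code. For large $k$ this takes
  $O(s\log(2k/s))=O(\eta k)$ bits. We can thus list the pairs of width
  at most $s$, with repetitions, in an array of length
  $2^{k+O(\eta k)}$. Lemma~\ref{lem:short} with $x=1$ computes $D$ on
  them in time $O(\log^*k)$.

  We finish in $\lceil k/s\rceil=O(1)$ phases. Suppose that $\val$ is
  known for all sets of size at most~$h$, starting with $h=0$. For each
  $H$, compute the minimum $g(H)$ of $c+\val(A)+\val(A')$ over the rules
  $(H;A,A';c)$ with $|A|,|A'|\le h$. For $h<|S|\le h+s$ we claim
  \[
    \val(S)=\min\{\,g(H)+D(H,S) : H\subseteq S,\ |S\setminus H|\le s\,\}.
  \]
  Each finite term on the right is the cost of a derivation of~$S$.
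  Conversely, descend in an optimal derivation of $S$ for as long as
  some child has more than $h$ elements. The node $H$ at which this
  stops has $|H|>h$ and gives a term of at most $\val(S)$. By
  Fact~\ref{fact:tools} a phase takes constant time. The total work is
  $(m+2^k)2^{O(\eta k)}$, and $\eta$ tends to zero with~$\delta$. \qed
\end{proof}

\section{Work-Efficient Parallel Search over Subsets}\label{sec:trees}

A search tree usually visits only a small fraction of all subsets, so we
cannot afford to fill the whole table. We can, however, fill it near the
states that have already been reached.

\begin{definition}[Set branching rule]
  A \emph{set branching rule} on $[k]$ is an algorithm~$\mathsf B$ that
  maps each \emph{state} $S\subseteq[k]$ to a list of $k^{O(1)}$
  distinct successors $S'\supsetneq S$, each with a nonnegative
  $O(k)$-bit cost. Let $T_{\mathsf B}$ and $W_{\mathsf B}$ bound its
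  time and work on all states, reachable or not.
\end{definition}

A state records the decisions taken so far. A reduction rule is a step
with only one successor, so branching and reduction steps may be mixed
freely.

\begin{theorem}\label{thm:trees}
  Fix $\varepsilon>0$. Let $\mathsf B$ be a set branching rule on $[k]$
  under which $R$ states are reachable from $\emptyset$. These states
  and the minimum costs of reaching them can be computed in time
  $O(T_{\mathsf B}+\log^*k)$ with work
  $O(2^{\varepsilon k}R\,W_{\mathsf B})$.
\end{theorem}
\begin{proof}
  View each transition as a rule $(S';S,\emptyset;c)$, so that $D(H,S)$
  is the cost of a cheapest path from $H$ to~$S$. Choose
  $\delta,\eta,s$ as in the previous proof. We again use $O(1)$ phases.
  Before a phase, an array of length at most $2R$ holds the reachable
  states of size at most $h$ with their optimal costs.

  Run $\mathsf B$ on these states and call a successor $X$ an
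  \emph{entry} if $h<|X|\le h+s$. For each entry $X$, run $\mathsf B$ on
  all $Z\supseteq X$ with $|Z\setminus X|\le s$ and store the resulting
  rules. Then run the procedure of Lemma~\ref{lem:short}, with $x=1$, on
  the pairs $(Y,Z)$ with $X\subseteq Y\subseteq Z$ and
  $|Z\setminus X|\le s$. Pairs of width zero have value zero, and other
  missing table cells count as~$\infty$. The results are correct,
  because the skeleton of a path only uses rules and nontrivial jumps
  between states of that path.

  Every path from $\emptyset$ to a state $S$ with $h<|S|\le h+s$ leaves
  the sets of size at most $h$ through an entry~$X$. The optimal cost of
  $S$ is therefore the minimum, over the transitions into entries $X$,
  of the cost of arriving at $X$ plus $D(X,S)$. We keep one record per
  reachable state and compact the array, using items~2 and~3 of
  Fact~\ref{fact:tools}. All arrays have length $R2^{O(\eta k)}$, and
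  $R^\delta\le2^{\delta k}$. A phase thus takes time
  $O(T_{\mathsf B}+\log^*k)$ and work
  $2^{O(\eta k)}R\,W_{\mathsf B}$. \qed
\end{proof}

For example, consider a vertex search problem with parameter $p$ and a
graph kernel with $O(p)$ vertices. Use two elements per vertex, one for
taking it and one for discarding it. Suppose a search tree of size
$O(\xi^p)$ decides at least one vertex per step, and its next step is a
logspace function of the kernel and the set of decisions. Once the
kernel is available, this tree can be traversed in time $O(\log^*p)$
with work $O((\xi+\varepsilon)^p)$. The shallow search trees
of~\cite{BannachST19} take $O(\log p)$ rounds and require many disjoint
places at which to branch. We need no such places, but we do need a
linear kernel and we lose $\varepsilon$ in the base.

\section{Limits of Work-Efficient Parallelization}\label{sec:lower}

Our algorithms pay $k\log B$ bits for $B$ checkpoints on a path,
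although each checkpoint has only $k$ bits. To show that this cost
cannot be avoided, we construct paths whose histories carry that much
information at $d$ different scales at once. We first describe the
computation that these paths perform. We then show that each of its
scales uses up one layer of a circuit.

\subsection{Nested Table Lookups}

The hard function consists of table lookups in which the address is
split into many \emph{shares,} and in which the shares and the table
entries are themselves results of lookups. Fix powers of two
$u_1,\dots,u_d\ge2$ and lengths $\lambda_0=1$ and
$\lambda_1,\dots,\lambda_d$ with $\lambda_{j-1}\le u_j\lambda_j$. A
\emph{variable of level $j$} holds $\lambda_j$ bits. Level~$0$ has a
single variable~$y^*$. For each variable $y$ of level $j-1$, level $j$
has the variables
\[
  z_{y,i}\quad\text{and}\quad p_{y,a,i}\qquad
  \text{for }i\in[u_j]\text{ and }a\in(\{0,1\}^{\lambda_j})^{u_j}.
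\]
The shares $z_{y,i}$ form the \emph{address}
$z_y=(z_{y,1},\dots,z_{y,u_j})$. The \emph{entry} $e_{y,a}$ consists of
the first $\lambda_{j-1}$ bits of the concatenated \emph{pieces}
$p_{y,a,1}\cdots p_{y,a,u_j}$. Values for level $j$ determine values for
level $j-1$ by
\[
  y=e_{y,z_y}.
\]
An assignment $x$ to level $d$ thus determines a value $N(x)\in\{0,1\}$
for~$y^*$. Put $B_0=1$ and $B_j=2u_jB_{j-1}$. The obvious recursion for
$N(x)$ evaluates $B_j$ variables of level~$j$.

A path in the hypercube is a computation on a memory whose bits can be
set but never cleared. The following lemma runs the recursion on such a
memory.

\begin{lemma}\label{lem:embed}
  Suppose that $\lambda_j=g_j\log(4B_{j-1})$ with integers $g_j$ for
  $j\in[d]$, and that $5+5\sum_{j=1}^dg_jB_j<k$. Then there are
  deterministic instances $G_x$ of $\HP$ on $[k]$ such that $G_x$ is
  positive if, and only if, $N(x)=1$, and such that the presence of each
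  edge depends on at most one variable of level~$d$.
\end{lemma}
\begin{proof}
  We use one \emph{slot} of level $0$ and, for $j\in[d]$, $2u_j$ slots
  of level~$j$ with $\lambda_j$ bits each. To evaluate a variable $y$ of
  level $d$ into a slot, write its value there. For $y$ of level
  $j-1<d$, do the following.
  \begin{enumerate}
  \item Evaluate $z_{y,1},\dots,z_{y,u_j}$ into the first $u_j$ slots of
    level~$j$. Call their content~$a$.
  \item Evaluate $p_{y,a,1},\dots,p_{y,a,u_j}$ into the other $u_j$
    slots of level~$j$.
  \item Write the first $\lambda_{j-1}$ bits of the latter slots into
    the slot for~$y$.
  \end{enumerate}
  Evaluating $y^*$ in this way is a sequence of writes with two
  properties. First, the sequence of target slots does not depend
  on~$x$, and each slot of level $j\ge1$ is written $B_{j-1}$ times.
  Second, each written value is determined by the position of the write
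  in the sequence, the contents of the \emph{other} slots, and at most
  one variable of level~$d$. The position and these contents also
  determine which variable this is, because every address that is
  currently in use is still stored in its slots.

  We store the slots in a set $S\subseteq[k]$, following Rivest and
  Shamir~\cite{RivestS82}. Identify a \emph{group} of $M=4B+1$ elements
  with $\mathbb Z_M$, and let its value be the sum of those of its
  elements that lie in~$S$. This value can be changed $B$ times, by any
  amount $c$, by adding exactly two elements each time. Indeed, before
  each change the set $U$ of unused elements has size at least $2B+3$,
  so $|U\cap(c-U)|\ge5$. As $M$ is odd, only one $v$ satisfies $2v=c$.
  Hence there are distinct elements $v$ and $c-v$ in~$U$.

  A slot of level $j\ge1$ consists of $g_j$ groups with $B=B_{j-1}$,
  each storing $\log(4B_{j-1})$ bits. The slot of level $0$ is one group
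  with $B=1$. Level $j$ uses $2u_jg_j(4B_{j-1}+1)\le5g_jB_j$ elements,
  so all groups fit disjointly into $[k]$. A write treats the groups of
  its slot in order, with two steps per group. The first step adds the
  least suitable~$v$. The second adds the unique element that gives the
  group its target value. The whole evaluation takes a fixed number
  $\tau<k$ of steps.

  Now we define the edge leaving a set~$S$. If $|S|<\tau$, then $|S|$
  identifies the write, the group, and which of the two steps is due.
  Decode the other slots from $S$, determine the target value, and let
  the edge perform the step. If any of this is undefined, there is no
  edge. If $|S|=\tau$ and the slot of level $0$ does not hold~$1$, there
  is no edge either. In the remaining cases the edge adds the least
  missing element, if there is one. The path from $\emptyset$ carries
  out the evaluation, and it reaches $[k]$ exactly if $N(x)=1$. By the
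  second property above, the edge leaving a fixed $S$ depends on at most
  one variable. \qed
\end{proof}

\subsection{A Switching Lemma for Split Addresses}

Consider a single level. Let $V$ be a finite set of variables over an
alphabet~$\Gamma$, and let $u\ge2$ be even. For each $y\in V$ we have a
\emph{gadget} with shares $z_{y,1},\dots,z_{y,u}$ over an alphabet
$\Sigma$ and entries $e_{y,a}$ over $\Gamma$ for $a\in\Sigma^u$. A
\emph{restriction} $\rho$ assigns values to all shares and to all
entries except the addressed ones. We identify the free entry
$e_{y,z_y}$ with~$y$, so a function $F$ of the gadgets becomes a
function $F|_\rho$ of~$V$.

A \emph{term} is a conjunction of conditions ``variable $=$ value'' on
distinct variables. An \emph{$r$-\textsc{dnf}} is a disjunction of terms
with at most $r$ conditions each. A query of a decision tree returns the
whole value of a variable. If a function has a decision tree of depth
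$r$, then both it and its negation are $r$-\textsc{dnf}s.

A term that sees only half of an address is unlikely to mention the free
entry. The difficulty is that a \textsc{dnf} can have arbitrarily many
terms, which together see all shares, and the shares determine which
entries are free. Our proof uses the fact that the \emph{name} of a free
entry spells out its address. If terms mention many free entries, then
many shares are redundant and can be overwritten with other data. The
decoder has to find these shares without being told which gadgets they
belong to, since $|V|$ may be huge.

\begin{lemma}\label{lem:switch}
  Let $|\Sigma|=2^\lambda$ and $|\Gamma|=2^\gamma$ with $\lambda\ge24$
  and $16\gamma\le u\lambda$. Let $F$ be a $(u/2)$-\textsc{dnf} in the
  shares and entries, let $s\ge1$ be an integer, and let $\rho$ be a
  uniformly random restriction. The probability that $F|_\rho$ has no
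  decision tree of depth less than $s$ is at most $2^{-su\lambda/4}$.
\end{lemma}
\begin{proof}
  Let $r=u/2$. Order the terms, and the variables within each term. The
  canonical decision tree for $F|_\rho$ works in stages. A stage takes
  the first term that is not contradicted by $\rho$ and the answers so
  far. If there is none, the tree outputs~$0$. If all variables of the
  term are assigned, it outputs~$1$. Otherwise it queries all unassigned
  variables of the term. Call $\rho$ \emph{bad} if some path of this
  tree makes at least $s$ queries. We bound the fraction of bad
  restrictions.

  \smallskip\noindent\emph{Encoding.}
  For a bad $\rho$, fix such a path and cut it after $s$ queries. It has
  $h\le s$ stages, of which only the last may be incomplete. In stage
  $i$, let $C_i$ be the term, $V_i$ the set of queried variables,
  $\pi_i$ the answers, and $\sigma_i$ the values that $C_i$ demands
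  for~$V_i$. Call the $s$ gadgets of $V_1\cup\dots\cup V_h$
  \emph{special.} They have $su$ shares, while $C_1,\dots,C_h$ mention
  at most $su/2$ variables. Fix a set $E$ of exactly $su/2$ shares of
  special gadgets that no $C_i$ mentions.

  For each $\xi\in\Sigma^{su/2}$ we define a restriction $\rho_\xi$.
  Start from $\rho\cup\sigma_1\cup\dots\cup\sigma_h$ and overwrite the
  shares in $E$, in a fixed order, with~$\xi$. Then, in each special
  gadget, unassign the entry that is now addressed. We show that $\rho$
  and $\xi$ can be recovered from $\rho_\xi$ and a short advice.

  \smallskip\noindent\emph{Decoding.}
  The decoder keeps a partial assignment $\alpha$, initially
  $\rho_\xi$, and a set of \emph{blocked} shares, initially empty. It
  applies the following two operations, in this order, to each special
  gadget~$y$.
  \begin{itemize}
  \item To \emph{open} $y$, it is told which shares of $y$ lie in $E$
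    and which value was removed from the unassigned entry. It blocks
    these shares and puts the value back.
  \item To \emph{repair} $y$, it needs the address $a$ that $y$ has
    under $\rho$ and the answer for $y$ on the fixed path. It resets the
    shares to $a$, unblocks them, and sets $e_{y,a}$ to the answer.
  \end{itemize}
  The decoder also works in stages. Stage $i$ opens some gadgets and
  then repairs those of~$V_i$. Let
  \[
    \alpha_i=\rho\cup\pi_1\cup\dots\cup\pi_{i-1}
      \cup\sigma_i\cup\dots\cup\sigma_h .
  \]
  Until the repairs of stage $i$ begin, $\alpha$ and $\alpha_i$ can
  differ in only two places: on the blocked shares, which lie in $E$,
  and inside unopened special gadgets. In such a gadget they differ only
  on $E$ and in that $\alpha$ leaves one entry unassigned. This
  invariant holds initially and is preserved by opening. Repairing $V_i$
  establishes it for $i+1$.

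  Call a term \emph{live} if it mentions no blocked share and $\alpha$
  does not contradict it. We claim that $C_i$ is live. It is consistent
  with $\rho\cup\pi_1\cup\dots\cup\pi_{i-1}\cup\sigma_i$, and it
  mentions no variable of $V_{i+1},\dots,V_h$. So it is consistent with
  $\alpha_i$. It also avoids $E$, and the claim follows from the
  invariant.

  The decoder finds the first live term~$C$. If $C$ mentions a variable
  of an unopened special gadget, the advice gives the position of that
  variable in~$C$. The decoder opens the gadget and looks for the first
  live term again. Otherwise $\alpha$ and $\alpha_i$ coincide on the
  variables of $C$, so $C$ is not contradicted by
  $\rho\cup\pi_1\cup\dots\cup\pi_{i-1}$. Since $C_i$ is the first such
  term and is live, $C=C_i$. The gadgets of $V_i$ are mentioned by $C$
  and hence are all open. The advice gives the positions of the
  variables of $V_i$ in~$C$. Each of them is an entry $e_{y,a}$ that is
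  free under $\rho$, so its name reveals the original address~$a$. With
  the answers taken from the advice, the decoder repairs these gadgets.

  After stage $h$ the decoder knows $\rho\cup\pi_1\cup\dots\cup\pi_h$
  and the special gadgets, and therefore~$\rho$. It also knows $E$, and
  reads $\xi$ from~$\rho_\xi$.

  \smallskip\noindent\emph{Counting.}
  The advice is a sequence of $2s$ commands. Each has one of three types
  (open, first repair of a stage, further repair), a position in $[r]$,
  and a value in~$\Gamma$. Each of the $s$ opening commands also has a
  subset of~$[u]$. The map from $(\rho,\xi)$ to $\rho_\xi$ and the
  advice is injective, so the fraction of bad restrictions is at most
  \[
    \frac{(3r|\Gamma|)^{2s}\,2^{us}}{|\Sigma|^{su/2}}
    =\Bigl(\frac{9r^22^u\cdot2^{2\gamma}}{2^{u\lambda/2}}\Bigr)^{s}.
  \]
  Finally, $9r^22^u\le2^{3u}\le2^{u\lambda/8}$ and
  $2^{2\gamma}\le2^{u\lambda/8}$. \qed
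\end{proof}

\subsection{The Trade-Off for Circuits}

We can now determine the size of the smallest circuits of each depth.
For the lower bound we let the numbers $B_j$ grow like a tower. This
makes the failure probability in Lemma~\ref{lem:switch} small enough for
a union bound over all gates, while the slots of Lemma~\ref{lem:embed}
still fit into~$[k]$.

\begin{theorem}\label{thm:circuits}
  For all $d\ge2$ and $k\ge2$, the minimum size of a circuit of depth at
  most $d$ that decides $\HP$ correctly on all deterministic instances
  is $2^{\Theta(k\log^{(d-1)}k)}$. The hidden constants are absolute.
\end{theorem}
\begin{proof}
  \emph{Lower bound.} Let $q=\lfloor2^{-13}\log^{(d-1)}k\rfloor$. If
  $q=0$, counting the inputs suffices. Let $q\ge1$ and suppose that
  there is such a circuit with at most $2^{qk}$ gates.

  \smallskip\noindent\emph{Parameters.}
  Let $K$ be the power of two with $k/2<K\le k$. Put $B_0=1$, $L_0=2$,
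  and
  \[
    L_j=2^{j+11}qB_{j-1},\qquad B_j=2^{L_j-2}\qquad
    \text{for }1\le j<d.
  \]
  Put $B_d=4B_{d-1}$. Note that $L_j=\log(4B_j)$ for $0\le j<d$. For
  $j\in[d]$ let
  \[
    u_j=\frac{B_j}{2B_{j-1}},\qquad g_j=\frac{K}{2^{j+4}B_j},\qquad
    \lambda_j=g_jL_{j-1},\qquad\text{so that}\quad
    u_j\lambda_j=\frac{KL_{j-1}}{2^{j+5}B_{j-1}}.
  \]
  The $u_j$ are powers of two and at least~$2$.

  We check that $K$ is large enough. For $1\le j\le d-2$ we have
  $2^{j+12}q\le2L_j$, and hence $2L_{j+1}\le L_j2^{L_j}\le2^{2L_j}$. As
  $2L_1=2^{13}q$, it follows that
  $2^{2L_{d-1}}\le\exp^{(d-1)}(2^{13}q)\le k$. Therefore
  \[
    2^{d+8}B_d=2^{d+10}B_{d-1}\le L_{d-1}2^{L_{d-1}-2}\le k/4<K.
  \]
  So each $g_j$ is an integer with $g_j\ge16$, and $\lambda_j\ge32$ for
  $j\in[d]$. Next, $16\lambda_{j-1}\le u_j\lambda_j$. This is clear for
  $j=1$. For $j\ge2$ we have
  $u_j\lambda_j/\lambda_{j-1}=L_{j-1}/(4L_{j-2})\ge2^9$, because
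  $L_{j-2}\le2B_{j-2}$. Finally,
  $5+5\sum_jg_jB_j\le5+5K/16<k$. Thus Lemma~\ref{lem:embed} applies, and
  Lemma~\ref{lem:switch} applies to each level $j$ with $u=u_j$,
  $\lambda=\lambda_j$, and $\gamma=\lambda_{j-1}$.

  \smallskip\noindent\emph{Removing the levels.}
  Feed $G_x$ into the circuit, which then computes $N(x)$. To
  \emph{remove level $j$,} set the unused bits of its pieces to zero, so
  that each piece is a function of one entry, and apply a restriction.
  This expresses level $j$ in terms of level $j-1$, and the lookups
  return exactly the given values of level $j-1$. The circuit therefore
  still computes~$y^*$, now as a function of level $j-1$.

  Let inputs have height~$0$. We show for $j=d,\dots,1$ that the levels
  $d,\dots,j+1$ can be removed in such a way that every gate of height
  at most $d-j$ has a decision tree of depth at most $u_j/2$ in the
  variables of level~$j$. For $j=d$ this holds by
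  Lemma~\ref{lem:embed}.

  Suppose it holds for~$j$. A query to a piece can be replaced by a
  query to its entry. Hence every gate of height at most $d-j+1$ is, up
  to negation, a $(u_j/2)$-\textsc{dnf} in the shares and entries of
  level~$j$. If $j\ge2$, apply Lemma~\ref{lem:switch} with
  $s=u_{j-1}/2=B_{j-1}/(4B_{j-2})$. Then
  \[
    \frac{s\,u_j\lambda_j}{4}=\frac{KL_{j-1}}{2^{j+9}B_{j-2}}=2qK>qk,
  \]
  so each gate fails with probability less than $2^{-qk}$. Some
  restriction works for all gates, which proves the statement for $j-1$.

  For $j=1$ we apply Lemma~\ref{lem:switch} with $s=1$ to the output
  gate alone. The failure probability is less than~$1$, so some
  restriction makes the output constant. But the output now equals the
  free variable~$y^*$. This is a contradiction.

  \smallskip\noindent\emph{Upper bound.}
  Let $t=d-1$, where we may assume $t\le\log^*k$. Let
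  $x_0=\lceil3\log^{(t)}k\rceil$, $x_{i+1}=2^{x_i}$, $s=x_0k$, and
  $a_i=\max\{1,\lfloor s/x_i\rfloor\}$. Then $a_0=k$, and $a_t=1$
  by~\eqref{eq:tower}. Let $P(X,S)$ say that there is a path from $X$
  to~$S$. For pairs of width at most $a_t$ this is an input or a
  constant.

  Let $i<t$ and $|S\setminus X|\le a_i$. A \emph{chain} is a sequence
  $X=X_0\subsetneq\dots\subsetneq X_u=S$ in which every step adds
  $a_{i+1}$ elements, except that the last may add fewer. There are at
  most $(u+1)^{a_i}\le2^{3s}$ chains and initial parts of chains: this
  is clear if $a_i=1$, and otherwise $a_i\le s/x_i$ and $u\le2x_{i+1}$.

  Now $P(X,S)$ holds exactly if some chain satisfies $P(X_{l-1},X_l)$
  for all~$l$. On a deterministic instance the walk from $X$ is unique.
  So $\neg P(X,S)$ holds exactly if some proper initial part
  $X_0,\dots,X_h$ of a chain satisfies $P(X_{l-1},X_l)$ for all $l\le h$
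  and $\neg P(X_h,X')$ for every possible next member~$X'$. Both $P$ and
  $\neg P$ are thus disjunctions of conjunctions of such statements of
  width at most $a_{i+1}$.

  By De Morgan's laws, both also have circuits with an \textsc{and} on
  top. We substitute these circuits and merge adjacent \textsc{and}
  gates. The step $i=t-1$ gives depth~$2$, and each further step adds
  one layer. The circuit for $P(\emptyset,[k])$ has depth $t+1=d$ and
  size $t\,3^k2^{O(s)}=2^{O(k\log^{(d-1)}k)}$. \qed
\end{proof}

\subsection{The Trade-Off for Parallel Algorithms}

\begin{corollary}\label{cor:tradeoff}
  Fix $\varepsilon>0$. For large $k$ and $1+\varepsilon\le q\le k$, the
  optimal time for solving $\HP$ on a \textsc{crcw-pram} with work at
  most $2^{qk}$ is $\Theta(1+\log^*k-\log^*q)$. The lower bound holds
  even if only deterministic instances have to be solved.
\end{corollary}
\begin{proof}
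  We use that $\log^*(\log^{(t)}k)=\max\{0,\log^*k-t\}$, and that a
  constant factor in the argument changes $\log^*$ by $O(1)$.

  A machine with this work bound has words of $O(qk)$ bits. If it runs
  in time $T$, Fact~\ref{fact:sv} gives circuits of size $2^{O(qk)}$ and
  depth at most $cT$ for some integer constant $c\ge2$. By
  Theorem~\ref{thm:circuits}, $\log^{(cT)}k=O(q)$. Hence
  $cT\ge\log^*k-\log^*q-O(1)$, and of course $T\ge1$.

  For the upper bound, let $2^{Ck\log^{(t)}k}$ bound the work in item~2
  of Theorem~\ref{thm:upper}. If $q<C$, use item~1 with
  $\varepsilon/2$. Otherwise use item~2 with the least $t\ge1$ such that
  $C\log^{(t)}k\le q$. Then $t=1$ or $q<C\log^{(t-1)}k$, so
  $t\le\log^*k-\log^*q+O(1)$. \qed
\end{proof}

A deterministic instance defines a set branching rule with
$T_{\mathsf B}=O(1)$ and $R\le k+1$. So the term $\log^*k$ in
Theorem~\ref{thm:trees} is also necessary for any method that handles
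all such rules with work $2^{O(k)}$, even if the rules never branch.

We end with the problem studied in~\cite{Nikolova13}. In \emph{Bayesian
network structure learning} we are given a score $w(v,P)$ for every
$v\in[k]$ and every $P\subseteq[k]\setminus\{v\}$, here a nonnegative
integer of $O(k)$ bits. We seek the minimum of $\sum_vw(v,P_v)$ over all
directed acyclic graphs on $[k]$, where $P_v$ is the set of parents
of~$v$.

\begin{corollary}\label{cor:bayes}
  Under the conditions on $k$ and $q$ of Corollary~\ref{cor:tradeoff},
  the optimal time for Bayesian network structure learning from a full
  score table with work at most $2^{qk}$ is
  $\Theta(1+\log^*k-\log^*q)$.
\end{corollary}
\begin{proof}
  For the upper bound, compute $w'(v,S)=\min_{P\subseteq S}w(v,P)$ by
  minimizing over $\lceil\delta k\rceil$ coordinates at a time. This
  takes constant time and work $2^{k+O(\delta k)}$. Every acyclic graph
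  has a topological order, so the optimum is $\val([k])$ for the rules
  $(S\cup\{v\};S,\emptyset;w'(v,S))$. Now apply Theorem~\ref{thm:upper}
  as above.

  For the lower bound, take an instance of $\HP$. Let
  $w(v,P)=2(k-|P|)-1$ if the edge $(P,P\cup\{v\})$ is present, and
  $w(v,P)=2(k-|P|)$ otherwise. If $Q$ is the set of predecessors of $v$
  in a topological order, then $w(v,P_v)\ge2(k-|Q|)-1$. Equality holds
  exactly if $P_v=Q$ and the edge $(Q,Q\cup\{v\})$ is present. So the
  optimum is $\sum_{i=1}^k(2i-1)=k^2$ if, and only if, the instance is
  positive. \qed
\end{proof}

\section{Conclusion and Outlook}

For explicitly given recurrences over subsets, speed provably costs
work. Time $O(\log^*k)$ is available for a factor $2^{\varepsilon k}$,
and any asymptotically smaller time requires more than
single-exponential work. Our algorithms rely on concurrent writes and
have large constants, so they mark the limits of the technique and are
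not meant as implementations.

Three questions remain open. First, how fast can subset recurrences be
evaluated if the factor $2^{\varepsilon k}$ is replaced by a polynomial
in~$k$? Second, on instances that are not deterministic our circuit
construction needs depth $2t$ to reach size $2^{O(k\log^{(t)}k)}$, while
the lower bound only demands depth about~$t$. Which of the two is right?
Third, the rules of the dynamic program for set cover are far from
arbitrary. Can set cover on a universe of size $k$ be solved in constant
time with work $2^{O(k)}$, or does it obey the same trade-off?

\end{document}
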